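# BOOTSTRAP CHOICE OF SCORES FOR EXACT CONFIDENCE LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment, assigned by fair coin tosses, shifts an outcome by $\theta$. The outcome distribution $F$ is arbitrary. Every monotone distribution-free test yields exact confidence statements about $\theta$, but the best test depends on $F$. We choose the scores of the test from bootstrap estimates of risk and show that, to first order and uniformly over all $F$, this choice costs nothing. If any monotone test attains error probabilities $\alpha$ and $\beta$ with $m$ observations, one explicit exact confidence limit attains them with any $n\ge(1+\varepsilon)m$. This holds when $\alpha,\beta\le1-\varepsilon$, $\beta\ge e^{-Kn}$, and $\alpha\beta$ is below a threshold depending only on $\varepsilon$ and $K$. For given $\alpha,\beta<1/2$, a second exact limit attains them at the same sample size, up to $O(k^{-1/8})$ in $\beta$, provided the competing test clips an expected number of at least $k$ outcomes in each tail. An example shows that neither the smallness of $\alpha\beta$ nor the clipping can simply be dropped. For log-concave $F$ the competitor need not be monotone. With auxiliary coin tosses, the results extend to the center of a symmetric distribution.

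*Key words and phrases:* Adaptation, bootstrap, confidence limits, isotonic regression, randomization tests, relative efficiency, trimming.

## 1. Introduction

Most procedures for inference about location leave a choice to the user, such as a trimming proportion or a system of rank scores. Léger and Romano (1990) proposed to let the bootstrap make it. They showed that the selected estimator is asymptotically as good as the best member of a given family, and that a second bootstrap gives asymptotically correct confidence limits. In their Technical Remark 9 the choice is aimed directly at the length of the interval. Their theory concerns one fixed distribution, and requires a common rate of convergence, a weak limit for the whole family and a unique best member. This leaves two questions. How large may the family be? Is tuning still free when nothing is assumed about the distribution, so that even the rate is in doubt? We answer both for confidence limits for a shift.

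Let $\xi_1,\dots,\xi_n$ be a sample from an arbitrary distribution $F$ on the line. Independently, let $D_1,\dots,D_n$ be tosses of a fair coin, with values 0 (control) and 1 (treated). We observe the $D_i$ and

$$X_i=\xi_i+\theta D_i. \tag{1.1}$$

Put $\sigma_i=2D_i-1$ and $R_i(s)=X_i-sD_i$. A test of $\theta=s$ based on $m$ observations is a function $\chi$, with values in $[0,1]$, of the pairs $(R_i(s),\sigma_i)$, $i\le m$. It has *level* $\alpha$ if $E\chi\le\alpha$ at $\theta=s$ for every $F$. It is *monotone* if it is nondecreasing in each treated residual and nonincreasing in each control residual. It *attains* $(\alpha,\beta)$ at $(F,t)$ if it has level $\alpha$ and $E(1-\chi)\le\beta$ when the errors have law $F$ and $\theta=s+t$. Thus $\beta$ bounds the chance that the corresponding confidence set retains the false value $\theta-t$.

Our family of competitors consists of all monotone tests. The competitor may be chosen with knowledge of $F$, $t$, $\alpha$ and $\beta$.

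*Example 1. Choosing a two-sample test.* The randomization test based on $\sum\sigma_ig(R_i(s))$ is monotone for every nondecreasing $g$. So is every linear rank test with nondecreasing scores, ties being broken by index. These tests are all exact, but the sample sizes they need may differ by arbitrarily large factors.

*Example 2. Choosing a trimming proportion.* To test a center of symmetry, one may clip the residuals at $\pm c$ and apply the sign-change test to their sum. This is the exact counterpart of inference from a trimmed mean. As $c$ varies, it moves from the median to the mean. We would like to do as well as the best $c$, and indeed as well as the best monotone score of any shape.

*Example 3. Log-concave errors.* The attainable accuracy is of order $n^{-1/2}$ for normal errors and $n^{-1}$ for uniform errors, for which only a few extreme observations are informative. We would like one procedure to find the right rate and the right constant in all such cases.

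Jaeckel (1971) chose a trimming proportion by estimated variance, and Hogg *et al.* (1975) chose among a few rank tests without losing exactness. Hájek (1962), van Eeden (1970), Beran (1974) and Stone (1975) obtained full efficiency when the Fisher information is finite; see also Behnen and Neuhaus (1989). Feng *et al.* (2024) identified and estimated the best monotone score for regular $F$. All these efficiency results hold for a fixed $F$. For small error probabilities, Hoeffding (1965), Hájek (1974) and Ducharme and Ledwina (2003) proved optimality results at fixed alternatives or along restricted sequences of alternatives.

Guarantees that are uniform in $F$ are more recent, and concern point estimation of a center of symmetry. Gupta *et al.* (2023) obtain nearly sharp constants in terms of a smoothed Fisher information, which can give the wrong rate for irregular laws. Kao *et al.* (2024) and Compton and Valiant (2025) attain irregular rates over certain classes, up to logarithmic factors. Wang and Gao (2026) remove the logarithms for symmetric unimodal densities with monotone hazard rate, at the price of an unspecified constant factor in sample size. We know of no earlier result with efficiency one that is uniform over all distributions.

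Section 2 contains two such results. Theorem 2.1 gives a factor $1+\varepsilon$ in sample size as soon as either error probability is small, with $\beta$ at least $e^{-Kn}$. Theorem 2.2 treats fixed error probabilities, for competitors that clip the extremes. Coverage is guaranteed at every sample size for which the limits are defined. The examples are resumed in Section 3.

Several tools are borrowed. The least favorable law in Lemma 2.1 is of the kind introduced by Huber and Strassen (1973), and its score is a finite-shift version of the projection of Feng *et al.* (2024). The function $\Gamma$ below is that of Gallager (1965), and Lemma 2.2 uses the tilting argument of Shannon *et al.* (1967). Estimating scores from a small part of the sample goes back to Hájek (1962). Tests built from products with mean one are studied by Shekhar and Ramdas (2024), among others. The main new step is a choice of scores that needs no knowledge of $t$, and whose error is bounded with no smoothness assumption and no logarithm of $n$.

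## 2. General formulation and analysis

For a finite measure $G$, a shift $u>0$ and a nondecreasing $g$ with $|g|\le1$, let

$$J_u(g,G)=\frac12\int\{g(x+u)-g(x)\}\,dG-\frac14\int\{g(x+u)^2+g(x)^2\}\,dG. \tag{2.1}$$

Then $1-2J_u(g,F)$ is the squared error risk of $g(\xi+uD)$ as a predictor of $\sigma$. Since $y-y^2/2$ is increasing for $y\le1$, $J_u(g,G)$ is nondecreasing in $u$.

Given a fraction $p\in(0,1]$, call the first $n_0=\lceil pn\rceil$ observations the pilot sample. Estimate $F$ from its controls by

$$\hat F=\frac2{n_0}\sum_{i\le n_0}(1-D_i)\delta_{X_i}.$$

Put $b=p^3$, and let $\mathcal G$ be the class of nondecreasing $g$ with $|g|\le b$. The bootstrap estimate of (2.1) is $J_u(g,\hat F)$, which can be computed without simulation.

Replacing $g(x)$ by the value of $g$ at the first atom of $\hat F$ in $[x,\infty)$, or by $b$ if there is none, cannot decrease $J_u(g,\hat F)$. On the resulting step functions the criterion is strictly concave, so it has a unique maximizer. The differences between atoms of $\hat F$ cut $(0,\infty)$ into finitely many intervals, on each of which the criterion does not depend on $u$. For $q>0$, let $\hat g_q$ be the maximizer for the first interval on which the maximum is at least $q$. Put $\hat g_q=0$ if there is no such interval, or if $q=0$. By monotonicity in $u$, for every $u>0$ and $q\ge0$,

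$$\max_{g\in\mathcal G}J_u(g,\hat F)\ge q\quad\text{implies}\quad J_u(\hat g_q,\hat F)\ge q. \tag{2.2}$$

In words, $\hat g_q$ is tuned to the smallest shift that has strength $q$ in the bootstrap world, and it serves for all larger shifts.

The pilot sample says little about the extreme tails, so we add corrections at the extreme ranks. For $j=1,\dots,n$, take $p=j^{-1/7}$, with the corresponding $n_0$, $b$ and $\hat g_q$. Let $I_j$ be the set of triples $(q,\gamma,w)$ such that

- $q\in\{0,1/n,\dots,j/n\}$ and $\gamma\in\{1/j,2/j,\dots,1\}$;
- $w=(w_1,\dots,w_{n-n_0})$ is a nondecreasing sequence of multiples of $p^4$ in $[-1/p,1/p]$, with at most $j^2$ nonzero terms.

Such a $w$ is determined by the multiplicities of its nonzero values. There are therefore at most $(j^2+1)^{2p^{-5}}$ of them, and $\log|I_j|=o(j)$ uniformly in $n$. Let $k_i(s)$ be the rank of $R_i(s)$ among the residuals outside the pilot sample, ties being broken by index. Define

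$$S_n(s)=\sum_{j=1}^n\frac1{j(j+1)|I_j|}\sum_{(q,\gamma,w)\in I_j}\ \prod_{i>n_0}\Big[1+\sigma_i\tanh\big(\gamma\{\hat g_q(R_i(s))+w_{k_i(s)}\}\big)\Big], \tag{2.3}$$

$$\underline\theta_{n,\alpha}=\inf\{s:S_n(s)<1/\alpha\}.$$

No constant is left to the user, and the same statistic serves for all $\alpha$. Upper limits are obtained by changing the signs of the outcomes.

**THEOREM 2.1.** (i) *For all $F$, $n$ and $\alpha\in(0,1)$, $P(\underline\theta_{n,\alpha}\le\theta)\ge1-\alpha$.*

(ii) *For every $\varepsilon\in(0,1/2]$ and $K\ge1$ there is a $\delta>0$ with the following property. Let $F$ and $t>0$ be arbitrary, and suppose that*

$$n\ge(1+\varepsilon)m,\qquad\alpha,\beta\le1-\varepsilon,\qquad\beta\ge e^{-Kn},\qquad\alpha\beta\le\delta.$$

*If some monotone test based on $m$ observations attains $(\alpha,\beta)$ at $(F,t)$, then*

$$P(\underline\theta_{n,\alpha}<\theta-t)\le\beta.$$

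The proof requires four lemmas. The letter $C$ denotes a constant that may change from line to line. It may depend on quantities declared fixed in the statement being proved, but never on $F$, $t$, $m$ or $n$. We write $(R,\sigma)$ for a generic pair at $s=\theta-t$, so that $R=\xi+tD$. Its law is $P$, the law of $R$ is $\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The first lemma does not use the shift structure.

**LEMMA 2.1.** *There is a nondecreasing function $\phi=\phi(R)$, with $|\phi|\le1$, such that for all bounded nondecreasing $g$*

$$E\sigma g(R)\le E\phi g(R),\qquad E(\sigma\mid\phi)=\phi. \tag{2.4}$$

*Let $P'$ be the law under which $R$ has distribution $\mu$ and $E(\sigma\mid R)=\phi$. Every monotone test is at least as powerful under $P'$ as under $P$.*

PROOF. Let $\phi$ minimize $E\{\sigma-g(R)\}^2$ over nondecreasing $g$. Clipping to $[-1,1]$ does not increase this risk, so a minimizer exists by Helly's theorem. For small $y>0$, the functions $\phi+yg$ and $\phi\pm yh(\phi)$, with $h$ Lipschitz, are nondecreasing. Differentiation at $y=0$ gives (2.4).

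In particular $E\phi=0$, so $\sigma$ is a fair sign under $P'$. Also $E(1+\phi)g\ge E(1+\sigma)g$ and $E(1-\phi)g\le E(1-\sigma)g$. Hence, in passing from $P$ to $P'$, treated residuals become stochastically larger and control residuals stochastically smaller. ∎

Put $v=E\phi^2$ and $\psi=\operatorname{artanh}\phi$, which may be infinite. For $\lambda\ge0$, let $\gamma=1/(1+\lambda)$ and

$$M_\lambda(a)=\Big\{\frac{(1+a)^\gamma+(1-a)^\gamma}2\Big\}^{1/\gamma},\qquad\rho(\lambda)=EM_\lambda(\phi),\qquad\Gamma(\lambda)=-\log\rho(\lambda).$$

For $\lambda=\infty$, take $\gamma=0$ and $M_\infty(a)=(1-a^2)^{1/2}$. The power mean $M_\lambda(a)$ lies in $[2^{-\lambda},1]$ and is nonincreasing in $|a|$ and in $\lambda$. By Hölder's inequality it is log-convex in $\lambda$. Thus $\Gamma$ is nondecreasing and concave, with $\Gamma(0)=0$. Moreover, for each finite $\lambda_1$,

$$\Gamma(\lambda)\ge\frac{\lambda v}{4(1+\lambda)},\qquad|\Gamma''(\lambda)|\le C(\lambda_1)v\quad(0\le\lambda\le\lambda_1), \tag{2.5}$$

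and

$$\sup_{0<|a|\le1}\{M_\lambda(a)-M_\infty(a)\}/a^2\to0\quad\text{as }\lambda\to\infty. \tag{2.6}$$

The first bound in (2.5) holds because the binomial series gives $M_\lambda(a)\le\exp\{-(1-\gamma)a^2/2\}$. For the second, the first two $\lambda$-derivatives of $M_\lambda(a)$ are bounded on $[0,\lambda_1]\times[-1,1]$. They are $O(a^2)$, since for $|a|\le1/2$ the function $M_\lambda(a)$ is smooth, even in $a$, and equal to 1 at $a=0$. For (2.6), use Dini's theorem when $|a|\ge1/2$, and otherwise the identity $M_\lambda(a)=M_\infty(a)\cosh^{1/\gamma}(\gamma\operatorname{artanh}a)$.

The next lemma limits what any competitor can do.

**LEMMA 2.2.** *Fix $\varepsilon\in(0,1/2]$ and $K\ge1$. There are constants $0<\lambda_0<\lambda_1$, $C_0$ and $L_0$ as follows. Suppose that a monotone test based on $m$ observations attains $(e^{-r},e^{-r'})$ at $(F,t)$, where $e^{-r},e^{-r'}\le1-\varepsilon$, $r'\le3Km$ and $r+r'\ge L_0$. Then $r+r'\le C_0mv$, and for some $\lambda\in[\lambda_0,\lambda_1]$,*

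$$\lambda r+r'\le(1+\varepsilon/2)\,m\Gamma(\lambda). \tag{2.7}$$

PROOF. Put $\tau=\varepsilon/100$ and $c_0=\frac12e^{-3K/\tau}$. By (2.6), choose $\lambda_1\ge2$ so that $M_{\lambda_1/2}(a)-M_\infty(a)\le\tau c_0a^2$ for all $a$. Then choose $\lambda_0\in(0,1]$ with $8C(\lambda_1)\lambda_0\le\tau$.

Let $G_\lambda$ have density $M_\lambda(\phi)/\rho(\lambda)$ with respect to $\mu$. Let $N_\lambda$ be the null law under which $R\sim G_\lambda$ and $\sigma$ is an independent fair sign. Let $Q_\lambda$ be the law under which $R\sim G_\lambda$ and $\sigma$ has conditional probabilities proportional to $(1+\sigma\phi)^\gamma$. Thus $Q_0=P'$ and $Q_\infty=N_\infty$. For finite $\lambda$, put $\ell=\log\{1+\sigma\tanh(\gamma\psi)\}$. Direct calculation gives

$$\log\frac{dQ_\lambda}{dN_\lambda}=\ell,\qquad\log\frac{dQ_\lambda}{dP'}=\Gamma(\lambda)-\lambda\ell,\qquad E_{Q_\lambda}\ell=\Gamma'(\lambda).$$

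For $\lambda\le\lambda_1$ we have $E_{Q_\lambda}\ell^2\le Cv$. Indeed, $dG_\lambda/d\mu\le2^{\lambda_1}$, $|\tanh(\gamma\psi)|\le|\phi|$, and $\sum_\pm(1\pm y)\log^2(1\pm y)\le Cy^2$ on $[-1,1]$.

If $\rho(\infty)\ge c_0$, then $\log(dQ_\infty/dP')=\Gamma(\infty)-\sigma\psi$ has mean $\Gamma(\infty)$ under $Q_\infty$. Its variance is at most $2v/c_0$, because $\psi^2\operatorname{sech}\psi\le2(1-\operatorname{sech}\psi)\le2\phi^2$.

We use the following consequence of Chebyshev's inequality. Suppose that $\log(dQ/dN)$ has mean $d$ and variance $d'$ under $Q$. If a function with values in $[0,1]$ has expectation at least $\varepsilon$ under $Q^m$, then its expectation under $N^m$ is at least $(\varepsilon/2)\exp\{-md-(2md'/\varepsilon)^{1/2}\}$.

Write $U=mv$, $f=m\Gamma$ and $\Delta=C(1+U^{1/2})$, with $C$ sufficiently large. Under $Q_\lambda^m$, one of $\chi$ and $1-\chi$ has expectation at least $\varepsilon$. By Lemma 2.1, it follows that for every $\lambda\in[0,\lambda_1]$,

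$$r\le f'(\lambda)+\Delta\qquad\text{or}\qquad r'\le f(\lambda)-\lambda f'(\lambda)+\Delta. \tag{2.8}$$

At $\lambda=0$ we know that $\chi$ has expectation at least $\varepsilon$, and at $\lambda=\infty$ that $1-\chi$ has. Therefore

$$r\le f'(0)+\Delta,\qquad\text{and}\qquad r'\le f(\infty)+\Delta\quad\text{if }\rho(\infty)\ge c_0. \tag{2.9}$$

Now $f'(0)=mE\log(1+\sigma\phi)\le U$. If $v\ge1/2$, then $r'\le6KU$. If $v<1/2$, then $\rho(\infty)\ge1-v\ge c_0$, and so $r'\le2U+\Delta$. Hence, for large $L_0$, we have $r+r'\le C_0U$, and $\Delta/U$ is as small as we please. There are three cases.

*Case 1:* $r>f'(\lambda_0)+\Delta$. Take $\lambda=\lambda_0$. The second inequality of (2.8) holds, and $r\le f'(\lambda_0)+C(\lambda_1)\lambda_0U+\Delta$ by (2.9) and (2.5). Since $f(\lambda_0)\ge\lambda_0U/8$, we obtain $\lambda r+r'\le(1+\tau)f(\lambda)+2\Delta$.

*Case 2:* $f'(\lambda_1)+\Delta<r\le f'(\lambda_0)+\Delta$. Take the largest $\lambda\in[\lambda_0,\lambda_1]$ with $r=f'(\lambda)+\Delta$. The second inequality of (2.8) holds to the right of $\lambda$, and hence at $\lambda$. Thus $\lambda r+r'\le f(\lambda)+(1+\lambda_1)\Delta$.

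*Case 3:* $r\le f'(\lambda_1)+\Delta$. Take $\lambda=\lambda_1$. If $\Gamma(\lambda_1)\ge3K/\tau$, then $r'\le\tau f(\lambda_1)$, while concavity gives $\lambda_1r\le f(\lambda_1)+\lambda_1\Delta$.

Otherwise $\rho(\lambda_1)\ge2c_0$. The choice of $\lambda_1$ then gives $\rho(\infty)\ge c_0$ and $f(\infty)-f(\lambda_1/2)\le\tau U$. By concavity $\lambda_1f'(\lambda_1)\le2\tau U$, and by (2.9) $r'\le f(\lambda_1)+\tau U+\Delta$. Note that $U\le8f(\lambda_1)$.

In every case $\lambda r+r'\le(1+24\tau)f(\lambda)+(1+\lambda_1)\Delta$. Since $f(\lambda)\ge\lambda_0U/8$, (2.7) follows for large $L_0$. ∎

We turn to the accuracy of the bootstrap criterion. Write

$$A(g)=E\sigma g(R)\ge0,\qquad V(g)=\|g\|^2,\qquad J(g)=J_t(g,F)=A(g)-V(g)/2,$$

and $\hat J(g)=J_t(g,\hat F)$. The point of the next lemma is that $A(g)$ is an integral of probabilities of intervals of length $t$. The controls estimate these far more accurately than a comparison of treated and control observations would.

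**LEMMA 2.3.** *There is an absolute constant $C$ such that, for $p\in(0,1]$ and $x\ge1$, with probability at least $1-Ce^{-x}$, every $g\in\mathcal G$ satisfies*

$$|\hat J(g)-J(g)|\le Cp\Big\{A(g)+V(g)+\frac{x+\log(1/p)}n\Big\}. \tag{2.10}$$

PROOF. We first show that, with the stated probability,

$$|\hat F(I)-F(I)|\le pF(I)+\frac C{pn_0}\{x+\log(1+n_0F(H))\} \tag{2.11}$$

for all intervals $I$ and all half-lines $H\supset I$. The whole line counts as a half-line.

By the quantile transformation, we may take $F$ uniform on $(0,1)$. For $I=(k/n_0,l/n_0]$, the variable $n_0\hat F(I)/2$ is binomial with mean $n_0F(I)/2$. Bernstein's inequality gives $|\hat F(I)-F(I)|\le pF(I)+Cy/(pn_0)$, except with probability $2e^{-y}$. Take $y=x+3\log\{1+\min(l,n_0-k)\}$. The exceptional probabilities then sum to at most $4e^{-x}\sum_ll(1+l)^{-3}$. Any other interval lies between two such intervals, the inner one possibly empty, whose lengths differ by at most $2/n_0$. This proves (2.11).

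For $c>0$, let $H_c=\{y:g(y+t)>c\}$ and $H'_c=\{y:g(y)>c\}$. For $c<0$, let $H_c=\{y:g(y)<c\}$ and $H'_c=\{y:g(y+t)<c\}$. These are half-lines or empty, and $H'_c\subset H_c$. We have

$$A(g)=\frac12\int_{-b}^bF(H_c\setminus H'_c)\,dc,\qquad V(g)=\int_{-b}^b|c|\{F(H_c)+F(H'_c)\}\,dc,$$

and the same formulas with $\hat F$ give the two terms of $\hat J(g)$.

Since $F(H_c)\le2V(g)/c^2$, the logarithm in (2.11) with $H=H_c$ is at most $2nV(g)+2\log(1/|c|)$. Integration over $c$ yields

$$|\hat J(g)-J(g)|\le p\{A(g)+V(g)\}+\frac{Cb}{pn_0}\{x+nV(g)+\log(1/b)\}.$$

Finally, $b/(pn_0)\le p/n$. ∎

**LEMMA 2.4.** *Fix $0<\lambda_0<\lambda_1$, $\kappa>0$ and $\tau>0$. There is a $j_0$ such that, whenever $nv\ge j_0$, $\lambda\in[\lambda_0,\lambda_1]$ and $r\ge0$,*

$$P\{S_n(\theta-t)<e^r\}\le\exp\{\lambda r-(1-\tau)n\Gamma(\lambda)\}+e^{-\kappa nv}.$$

PROOF. We use a single term of (2.3), with $j=\lceil nv\rceil\le n$. Thus $p=j^{-1/7}$ is small when $j_0$ is large.

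*Step 1: the bootstrap score.* Let $\phi_b$ be $\phi$ clipped to $[-b,b]$. By (2.4), $J(g)\le v/2-\|g-\phi\|^2/2$, with equality at $g=\phi_b$. For $g\in\mathcal G$ we have $(g-\phi)^2\ge(g-\phi_b)^2+(\phi_b-\phi)^2$. Hence

$$J(g)\le J(\phi_b)-\|g-\phi_b\|^2/2,\qquad0\le J(\phi_b)\le v/2. \tag{2.12}$$

Also $A(g)\le\{vV(g)\}^{1/2}$, so that $J(g)\le v-V(g)/4$.

Take $x=(\kappa+1)j$ in Lemma 2.3. On the event of that lemma,

$$|\hat J(g)-J(g)|\le Cp\{V(g)+v\}\qquad(g\in\mathcal G).$$

Two things follow. First, $\hat J(g)\ge0$ implies $V(g)\le Cv$. Second, $\hat J(\phi_b)\ge J(\phi_b)-C_1pv$ for a constant $C_1$.

Let $q$ be the largest multiple of $1/n$ not exceeding $\max\{0,J(\phi_b)-C_1pv\}$. It is nonrandom and at most $j/n$. By (2.2), $\hat J(\hat g_q)\ge q\ge0$. Since $1/n\le2pv$, this gives $J(\hat g_q)\ge J(\phi_b)-Cpv$. From (2.12) and $A=J+V/2$, we conclude that

$$\|\hat g_q-\phi_b\|^2\le Cpv,\qquad A(\hat g_q)\ge A(\phi_b)-Cp^{1/2}v. \tag{2.13}$$

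*Step 2: the extreme ranks.* Let $\tau'>0$ be a small constant, to be specified at the end. Choose $B\ge1$ so that $M_\lambda(\tanh B)-2^{-\lambda}\le\tau'/2$ for all $\lambda\le\lambda_1$. Let $\psi_B$ be $\psi$ clipped to $[-B,B]$. Put

$$Z^*=\gamma\psi_B,\qquad\omega(y)=(1+\tanh y)^{-\lambda},\qquad\gamma=1/(1+\lambda).$$

By (2.4), the conditional mean of $\omega(\sigma Z^*)$ given $\phi$ equals $M_\lambda(\phi)$ if $|\psi|\le B$. If $|\psi|>B$, it is at most $M_\lambda(\tanh B)$, and $\phi^2\ge1/2$. Therefore

$$E\omega(\sigma Z^*)\le\rho(\lambda)+\tau'v. \tag{2.14}$$

Define $h=0$ where $|\phi|\le b$, and elsewhere

$$h=\operatorname{sign}(\phi)\,p^4\big\lfloor(|\psi_B|-b)/p^4\big\rfloor.$$

Then $h$ is a nondecreasing function of $R$. For large $j$ it satisfies $|h|\le1/p$ and $|\phi_b+h-\psi_B|\le p|\phi|$.

The expected number of residuals at which $h\ne0$ is at most $nv/b^2\le j^{13/7}$. This number therefore exceeds $j^2$ with probability at most $(ej^{-1/7})^{j^2}\le e^{-j^2}$. When it does not, the ordered values of $h(R_i)$, $i>n_0$, form an admissible sequence $w$.

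*Step 3: comparison of the two scores.* Choose a grid value $\gamma'$ within $1/j$ of $\gamma$, and put $Z=\gamma'(\hat g_q+h)$. The difference $Z-Z^*$ is the sum of $\gamma'(\hat g_q-\phi_b)$ and a function of $\phi$ bounded by $Cp|\phi|$. So, conditionally on a pilot sample satisfying (2.13),

$$\|Z-Z^*\|^2\le Cpv,\qquad E\sigma(Z-Z^*)\ge-Cp^{1/2}v,\qquad\|Z^*\|^2\le Cv.$$

On $[-B-1,B+1]$ we may write $\omega(y)=1-\lambda y+\omega_2(y)$, with $|\omega_2'(y)|\le C|y|$. The Cauchy–Schwarz inequality now gives $E\omega(\sigma Z)\le E\omega(\sigma Z^*)+Cp^{1/2}v$. By (2.14), this is at most $\rho(\lambda)+2\tau'v$ for large $j$.

Put $N=j(j+1)|I_j|$. Apart from the exceptional events in Steps 1 and 2,

$$S_n(\theta-t)\ge N^{-1}\prod_{i>n_0}\{1+\sigma_i\tanh Z(R_i)\}.$$

Apply Markov's inequality to the power $-\lambda$ of this product. We obtain

$$P\{S_n(\theta-t)<e^r\}\le(Ne^r)^\lambda\{\rho(\lambda)+2\tau'v\}^{n-n_0}+Ce^{-(\kappa+1)j}+e^{-j^2}.$$

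Here $\log N=o(nv)$, $n_0\le2pn$ and $\rho(\lambda)\ge2^{-\lambda_1}$. By (2.5), $v\le4(1+1/\lambda_0)\Gamma(\lambda)$. Choosing first $\tau'$ small and then $j_0$ large completes the proof. ∎

PROOF OF THEOREM 2.1. (i) At $s=\theta$ the residuals are the $\xi_i$. Conditionally on them and on the coin tosses in its pilot sample, each product in (2.3) has mean one. Hence $ES_n(\theta)\le1$, and Markov's inequality gives (i).

(ii) As $s$ decreases, the treated residuals and their ranks do not fall. The control residuals stay fixed and their ranks do not rise. Thus $S_n(s)$ is nonincreasing in $s$, and $\underline\theta_{n,\alpha}<\theta-t$ implies $S_n(\theta-t)<1/\alpha$.

A test may ignore observations, so we may assume $m=\lfloor n/(1+\varepsilon)\rfloor$. Then $n\le3m$. Put $r=\log(1/\alpha)$ and $r'=\log(1/\beta)$. For small $\delta$, Lemma 2.2 applies and shows that $mv$ is large.

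Use Lemma 2.4 with the $\lambda$ of (2.7), $\tau=\varepsilon/6$ and $\kappa=C_0+1$. Since $(1-\tau)n\ge(1+3\varepsilon/4)m$, the probability in question is at most

$$\beta\exp\{-\varepsilon m\Gamma(\lambda)/4\}+\beta e^{-nv}.$$

By (2.5), this is less than $\beta$ when $\delta$ is small. ∎

Because $\underline\theta_{n,\alpha}$ does not depend on $t$ or $\beta$, the comparison extends to risks.

**COROLLARY 2.1.** *For $\varepsilon\in(0,1/2]$ there is an $\alpha_0>0$ as follows. Let $\alpha\le\alpha_0$. Let $\underline T$ be a lower confidence limit based on $m\le n/(1+\varepsilon)$ observations, with coverage at least $1-\alpha$ for all $F$ and $\theta$. Assume that $\underline T$ is nondecreasing in the treated outcomes and nonincreasing in the control outcomes. Then, for every $F$ and every continuous nondecreasing $l:\mathbb R\to[0,1]$ with $l(0)=0$,*

$$E\,l(\theta-\underline\theta_{n,\alpha})\le E\,l(\theta-\underline T)+\varepsilon.$$

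PROOF. Apply the theorem to the test $1\{\underline T>s\}$, with $K=1+\log(1/\varepsilon)$ and $\beta=\max\{\varepsilon,P(\underline T\le\theta-t)\}$. This gives

$$P(\theta-\underline\theta_{n,\alpha}>t)\le P(\theta-\underline T\ge t)+\varepsilon,$$

which is trivial if $\beta>1-\varepsilon$. Integrate against $dl(t)$. ∎

We now fix $\alpha,\beta\in(0,1/2)$. Let $z_\alpha$ and $z_\beta$ be the upper normal quantiles, and put $z=z_\alpha+z_\beta$. Say that a test is *$k$-clipped* at $(F,t)$ if it is unchanged when the residuals are clipped to some fixed interval $[a_1,a_2]$ satisfying

$$\mu(-\infty,a_1]\ge k/n,\qquad\mu[a_2,\infty)\ge k/n.$$

The ratio $k/n$ plays the part of a smallest permitted trimming proportion, and it may tend to zero.

In this setting one bootstrap score suffices. Take

$$p=k^{-1/7},\qquad\zeta=k^{-1/8},\qquad q=(z^2/2-\zeta)/n,\qquad\gamma=z_\alpha/z,\qquad c=z_\alpha^2/2+\zeta.$$

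With $y_i(s)=\gamma\hat g_q(R_i(s))$, define

$$T(s)=\sum_{i>n_0}\{\sigma_iy_i(s)-y_i(s)^2/2\},\qquad\theta^\circ=\inf\{s:T(s)<c\}.$$

**THEOREM 2.2.** *Fix $\alpha,\beta\in(0,1/2)$. There are constants $k_0$ and $C$ such that the following hold for all $n\ge k\ge k_0$, all $F$ and all $t>0$.*

(i) $P(\theta^\circ\le\theta)\ge1-\alpha$.

(ii) *If some monotone $k$-clipped test based on $n$ observations attains $(\alpha,\beta+k^{-1/2})$ at $(F,t)$, then*

$$P(\theta^\circ<\theta-t)\le\beta+Ck^{-1/8}.$$

PROOF. We use the Berry–Esseen theorem in the following form. For a sum of independent terms, each bounded by $d$, the error of the normal approximation is at most an absolute constant times $d$ divided by the standard deviation of the sum.

(i) Condition on the $\xi_i$ and the pilot sample, and put $W_0=\sum y_i(\theta)^2$. If $W_0\le\alpha c^2$, Chebyshev's inequality gives $P\{T(\theta)\ge c\}\le\alpha$. Otherwise, since $(c+W_0/2)/W_0^{1/2}\ge(2c)^{1/2}$, this probability is at most $1-\Phi((2c)^{1/2})+Cb$. As $b=k^{-3/7}=o(\zeta)$, the bound is at most $\alpha$ for large $k$.

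(ii) Apply Lemma 2.1 to the clipped residual, obtaining $\tilde\phi$, $\tilde v=E\tilde\phi^2$ and $\tilde P'$. The function $\tilde\phi$ is monotone, and the endpoints $a_1,a_2$ carry mass at least $k/n$. Hence

$$\tilde\phi^2\le n\tilde v/k\quad\text{on }[a_1,a_2].$$

We claim that $n\tilde v\ge z^2-Ck^{-1/2}$. Suppose that $n\tilde v<z^2$. Compare $\tilde P'$ with the null law having the same residual distribution. We have $\tilde v>0$, since the test has power greater than $\alpha$. The log-likelihood ratio $\sum\log(1+\sigma_i\tilde\phi_i)$ has terms bounded by $C(n\tilde v/k)^{1/2}$. Up to factors $1+O(k^{-1/2})$, its means under the two laws are $\pm n\tilde v/2$ and its variances are $n\tilde v$. The Neyman–Pearson lemma and the Berry–Esseen theorem give

$$1-\beta\le\Phi\{(n\tilde v)^{1/2}-z_\alpha\}+Ck^{-1/2},$$

which proves the claim.

Let $g^*(x)$ be $\min\{1,z/(n\tilde v)^{1/2}\}$ times the value of $\tilde\phi$ at the clipped argument. Then $|g^*|\le zk^{-1/2}\le b$. Also $A(g^*)\ge V(g^*)$ and $nV(g^*)=\min(n\tilde v,z^2)$.

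Apply Lemma 2.3 with $x=\log(1/p)$, and note that $p\log(1/p)=o(\zeta)$. Except with probability $Cp$, we get $\hat J(g^*)\ge q$, and hence $\hat J(\hat g_q)\ge q$ by (2.2). A second use of (2.10), on the same event, gives

$$(n-n_0)A(\hat g_q)\ge(1-C\zeta)(W+z^2)/2,\qquad\text{where }W=(n-n_0)V(\hat g_q).$$

Condition on such a pilot sample, and write $T=T(\theta-t)$. Since $z_\alpha=\gamma z$,

$$ET-c\ \ge\ (1-C\zeta)\gamma(1-\gamma)\frac{W+z^2}2\ \ge\ (1-C\zeta)z_\beta\gamma W^{1/2},$$

whereas $\operatorname{Var}T\le(1+b)^2\gamma^2W$.

The first inequality also shows that $ET-c\ge c_1$ for a constant $c_1>0$. If $\operatorname{Var}T\le\beta c_1^2$, Chebyshev's inequality gives $P(T<c)\le\beta$. Otherwise the Berry–Esseen theorem gives

$$P(T<c)\le\Phi\{-(1-C\zeta)z_\beta\}+Cb\le\beta+C\zeta.$$

Finally, $T(s)$ is nonincreasing in $s$, so $\theta^\circ<\theta-t$ implies $T<c$. ∎

*Technical Remarks.*

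1. At fixed $\alpha$ and $\beta$, some restriction on the use of extremes is necessary, even if the sample size is multiplied by an arbitrary constant $\kappa$. Let $F$ give mass $1-c/m$ to the uniform law on $[0,1]$ and mass $c/m$ to a point $y\in[2,3]$. Let $t<1$ and $\alpha<1/2$.

   Consider the test that rejects with probability $\alpha$ if no residual exceeds $y$, with probability $2\alpha$ if some do and all of them are treated, and never otherwise. It is monotone, has level $\alpha$, and has power at least $\alpha+\alpha(1-e^{-c/2})$.

   Now draw $y$ uniformly from $[2,3]$. A single observation from the atom then looks uniform. The law of $n\le\kappa m$ observations is therefore within $(\kappa c)^2/2+nt$, in total variation, of a null law. So any one test of level $\alpha$ has power at most $\alpha+(\kappa c)^2/2+nt$ for some $y$. For small $c$ and $t\to0$, this leaves a gap that does not shrink with $m$. Taking $\alpha$ near $1/2$ makes the competitor's $\beta$ less than $1/2$.

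2. Monotonicity of the competitor cannot be dropped in general. Let $F$ be uniform on $N$ points drawn independently and uniformly from $[0,1]$, and let $t=1/N$. Almost surely, a residual lies outside the support of $F$ exactly when it is treated. The test that checks this for $m$ observations has level $2^{-m}$ and power one. Yet, averaged over the points, the law of $n$ observations is within $(n^2+n)/N$ of a null law. Compton and Valiant (2025) use hidden fine structure for a similar purpose.

3. The constants in our proofs are large, and we make no claim about performance at moderate sample sizes. Theorem 2.2 matches the competitor at the chosen power $1-\beta$, not along its whole power curve. Both theorems concern confidence limits under assignment by a fair coin. They do not assert efficiency one for point estimation.

## 3. Applications and examples

*Example 1 (continued).* The randomization test based on $\sum\sigma_ig(R_i)$ is monotone because, for any other assignment $\sigma'$, the difference $\sum(\sigma_i-\sigma_i')g(R_i)$ increases with the treated residuals and decreases with the control residuals.

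Theorem 2.1 compares $\underline\theta_{n,\alpha}$ with all these tests, and with all rank tests having monotone scores. Its conditions include the regimes of Bahadur ($\alpha\to0$), of Chernoff ($\alpha=\beta\to0$) and of Hodges and Lehmann ($\beta\to0$, subject to $\beta\ge e^{-Kn}$). They also include the intermediate regimes in which $t\to0$ at the same time. Throughout, $F$ may have atoms, gaps or infinite moments, and may change with $n$. The coverage statements hold conditionally on the $\xi_i$, so they rest only on the randomization and the constant shift.

Theorem 2.2 covers the regime of Pitman. For instance, let $F$ be continuous, and take a rank test with nondecreasing scores that are constant on the $2k$ lowest and on the $2k$ highest ranks. Clip the residuals at the quantiles of $\mu$ of orders $k/n$ and $1-k/n$. This changes the decision with probability at most $2e^{-k/3}$, which is less than $k^{-1/2}$ for large $k$. So $\theta^\circ$ matches every such test that attains $(\alpha,\beta)$.

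*Example 2 (continued).* Let $Y_1,\dots,Y_n$ be a sample from any distribution symmetric about $\vartheta$. Generate independent fair signs $\sigma_i=2D_i-1$ and put $X_i=\sigma_iY_i$. Then (1.1) holds with

$$\theta=2\vartheta,\qquad\xi_i=\sigma_i(Y_i-\vartheta)-\vartheta,$$

and symmetry makes $\xi_i$ independent of $D_i$.

**PROPOSITION 3.1.** *The randomized limits $\underline\theta_{n,\alpha}/2$ and $\theta^\circ/2$ satisfy Theorems 2.1 and 2.2 for the parameter $\vartheta$, under every symmetric distribution. The competitors are all tests $\chi(Y_1-s,\dots,Y_m-s)$ that are nondecreasing in each argument and have level $\alpha$ under every law symmetric about $s$. In Theorem 2.2, $m=n$, and the competitor must be unchanged by clipping its arguments to an interval $[-c,c]$ with $P(|Y-s|\ge c)\ge2k/n$, where $s=\vartheta-t$.*

PROOF. We have $Y_i-s=\sigma_i\{R_i(2s)+s\}$. Through this identity, $\chi$ becomes a monotone two-sample test of $\theta=2s$. Under any two-sample null law, the variables $\sigma_i\{R_i(2s)+s\}$ are independent, identically distributed and symmetric about zero. So the test has level $\alpha$.

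The variable $R_i(2s)+s=\sigma_i(Y_i-s)$ is symmetric, so the clipping condition gives mass at least $k/n$ in each tail. Apply the two theorems with shift $2t$. ∎

The competitors include the sign test, Fisher's sign-change test for the mean, and the sign-change tests for all clipped sums in between. When $\alpha\beta$ is small, no trimming proportion is excluded. At fixed $\alpha$ and $\beta$, it is enough that the expected number of clipped observations tends to infinity, however slowly. Léger and Romano (1990) kept the trimming proportion away from both 0 and 1/2, and needed weak convergence of the quantile process.

*Example 3 (continued).* If $F$ has a log-concave density $f$, then

$$E(\sigma\mid R=x)=\frac{f(x-t)-f(x)}{f(x-t)+f(x)}$$

is nondecreasing where it is defined. The same is true of the conditional mean given a clipped residual. Hence $P'=P$ and $\tilde P'$ is the true law of the clipped pair. Monotonicity of the competitor was used only to pass to these laws. For log-concave $F$, therefore, both theorems hold with the word "monotone" deleted.

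The accuracy can be computed explicitly. Put $H(t)=\Gamma'(0)=E\log(1+\sigma\phi)$, which lies between $v/2$ and $v$, and let $\alpha\to0$.

If $nH(t)\ge(1+\varepsilon)\log(1/\alpha)$, then Lemma 2.4 with a small fixed $\lambda$, together with (2.5), shows that $P(\underline\theta_{n,\alpha}\ge\theta-t)\to1$. If instead $nH(t)\le(1-\varepsilon)\log(1/\alpha)$, the first inequality of (2.9) shows that the power of every test of level $\alpha$ tends to zero.

For standard normal errors, $H(t)\sim t^2/8$ as $t\to0$. For errors uniform on $[0,1]$, $H(t)=t\log2$ when $t\le1$. Thus, when $\alpha\to0$ and $\log(1/\alpha)=o(n)$, the same limit $\underline\theta_{n,\alpha}$ falls short of $\theta$ by at most $1+o_P(1)$ times

$$\Big\{\frac{8\log(1/\alpha)}n\Big\}^{1/2}\qquad\text{and}\qquad\frac{\log_2(1/\alpha)}n,$$

respectively. No confidence limit that is valid for all $F$ improves either constant, even if it is designed for the distribution at hand.
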